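# Fair Merge Sort: Provably Near-Optimal Fair Ranking at All Thresholds with One Swap Sequence

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness threshold is often tightened after a ranking has been issued, and it is desirable that the stricter ranking keep the corrections already made. We ask how much utility this requirement costs under Continuous Pairwise Parity and the score-weighted Kemeny distance. The cost is an absolute constant. We give Fair Merge Sort, which produces one sequence of adjacent swaps that is within a factor $5$ of the optimum at every threshold, for all scores and attributes. No nested family of rankings can guarantee a factor below $(1+\sqrt5)/2$. For equally spaced scores, we prove that odd–even transposition sort, which never looks at a cost, has worst-case ratio exactly $3$. By contrast, the cheapest-swap rule of Fair Bubble Sort has ratio $\Theta(\sqrt n)$ for equally spaced scores and $2^{\Theta(n)}$ in general. This disproves its conjectured $2$-approximation guarantee.

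## 1 Introduction

Rankings of applicants, borrowers and patients are often required to be fair with respect to a continuous attribute such as age. Ferrara, Vitale, Miyauchi and Bonchi [1] formalized this as *Continuous Pairwise Parity* (CPP): the Kendall correlation between position and attribute must be at most $1-\psi$ in absolute value. They seek the fair ranking closest to the score order, where reversing a pair costs its score gap. Their algorithm, Fair Bubble Sort (FBS), repeatedly makes the cheapest adjacent swap that improves fairness.

FBS has a property that the optimization problem does not demand. The threshold $\psi$ only tells it when to stop, so its outputs are *nested*: a candidate promoted over another stays ahead under every stricter threshold. An institution can therefore phase in a requirement without revoking any correction. Solving each threshold separately offers no such assurance, however accurate the solver.

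We ask whether **one swap sequence can be near-optimal at all thresholds at once**. Each optimum is reachable by a monotone sequence of swaps [1, Lemma 2], but that sequence depends on $\psi$. Cheap early swaps can place distant items between pairs that are needed later.

**Paper Contributions.**

1. We introduce **Fair Merge Sort (FMS)** and prove that it is a $5$-approximation at all thresholds simultaneously, on every instance (Theorem 1).
2. We show that nestedness can force a factor arbitrarily close to $(1+\sqrt5)/2$, regardless of running time (Theorem 2).
3. For equally spaced scores, we prove that odd–even transposition sort has worst-case ratio exactly $3$ (Theorem 3).
4. We show that FBS has ratio $\Theta(\sqrt n)$ for equally spaced scores and $2^{\Theta(n)}$ for arbitrary scores. The $2$-approximation conjecture of [1] fails on an explicit instance with $256$ items (Theorem 4).
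5. Both of our procedures are output-sensitive, as FBS is (Proposition 1).

## 2 Related Work

**Fair Ranking.** Pairwise parity for groups appears in [2, 3]. Closest fair rankings under prefix constraints are studied in [4, 5]. The nearest work to ours is [1], which solves the unweighted CPP problem exactly. For the weighted problem, it bounds the ratio of FBS by the weight spread $w_{\max}/w_{\min}$, which is $n-1$ for equally spaced scores and unbounded in general. It proves a constant only for equally spaced scores with a monotone attribute, $\psi=1$ and $n$ a power of two. It conjectures a ratio below $2$ for all instances with equally spaced scores. Our lower bound $\mathrm{LP}_K$ comes from that paper.

**Incremental Approximation.** Nested solutions that compete with every optimum are a standard goal in facility location and clustering [6, 7]. Our question is the analogue of the price of hierarchy [8]. FMS uses shifted dyadic grids as in [9] and fixes the shift one bit at a time, in the style of conditional expectations. Dyadic merging also appears in the analysis of the special case above [1].

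**Sorting by Adjacent Swaps.** Odd–even transposition sort is classical [10, §5.3.4]. Lemma 4 is a form of de Bruijn's comparison principle [11]. We use a height recursion known from deterministic surface growth [12], and we count triples as Durbin and Stuart did [13].

**Bridging the Gap.** These tools do not by themselves bound the cost of an interrupted sort. Our new ingredients are a potential that controls all stopping times together (Lemma 1) and a bound on the round in which odd–even sort swaps a given pair (Lemma 2).

## 3 Preliminaries

There are $n$ items with distinct scores $s(i)$ and distinct attribute values $a(i)$. A ranking $r$ assigns item $i$ the position $r(i)$, with position $1$ on top. We label items by decreasing score, so the score-based ranking $r_s$ is the identity. Put $x_i=-s(i)$.

**Kemeny distance.** A pair $i<j$ has weight $w_{ij}=x_j-x_i$. Let
$$\mathrm{Inv}(r)=\{(i,j):i<j,\ r(i)>r(j)\},\qquad d(r)=\sum_{e\in \mathrm{Inv}(r)}w_e .$$
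We omit the normalization of [1], which cancels in all ratios. For *equally spaced* scores we take $w_{ij}=j-i$.

**Continuous Pairwise Parity.** Let $N(r)$ count the pairs whose higher-placed item has the larger attribute. The imbalance is $\Delta(r)=|2N(r)-\binom n2|$. Reversing the attribute order preserves $\Delta$, so we may assume that the set of *majority pairs*
$$M=\{(i,j):i<j,\ a(i)>a(j)\}$$
contains at least half of all pairs. Then $\Delta_0:=\Delta(r_s)=2|M|-\binom n2$.

As in [1], threshold $\psi$ requires $\Delta(r)\le\Delta^*:=\max\{\lfloor(1-\psi)\binom n2\rfloor,\ \Delta_0\bmod 2\}$. If $r_s$ violates this, put $K=\lceil(\Delta_0-\Delta^*)/2\rceil$. By parity the requirement is $\Delta(r)\le\Delta_0-2K$, and we call such a ranking *$K$-feasible*. As $\psi$ varies, $K$ takes every value from $1$ to $K_{\max}=\lfloor\Delta_0/2\rfloor$.

Let $d_K^*$ be the least cost of a $K$-feasible ranking. Let $w_{(1)}\le w_{(2)}\le\cdots$ be the weights of the majority pairs, and put $\mathrm{LP}_K=\sum_{k\le K}w_{(k)}$.

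**Problem 1.** Find rankings $r_1,\dots,r_{K_{\max}}$, with each $r_K$ being $K$-feasible and $\mathrm{Inv}(r_1)\subseteq \mathrm{Inv}(r_2)\subseteq\cdots$, that minimize the *ratio* $\max_K d(r_K)/d_K^*$. We call any such sequence a *nested family*.

An adjacent swap is *eligible* if the upper item has the larger attribute.

**Observation 1.**

- (i) A $K$-feasible ranking has $N(r)\le|M|-K$ and inverts at least $K$ majority pairs. Hence $d_K^*\ge\mathrm{LP}_K$.
- (ii) If $\mathrm{Inv}(r)\subseteq M$ and $|\mathrm{Inv}(r)|=K\le K_{\max}$, then $r$ is $K$-feasible.
- (iii) If $(i,j)\in M\setminus\mathrm{Inv}(r)$, then the swap of positions $p,p+1$ is eligible for some $r(i)\le p<r(j)$.

Parts (i) and (ii) follow from $N(r)=|M|-|\mathrm{Inv}(r)\cap M|+|\mathrm{Inv}(r)\setminus M|$. For (iii), the attribute cannot increase all the way from position $r(i)$ to position $r(j)$.

**Remark.** In a sequence of eligible swaps from $r_s$, each swap inverts a new majority pair. The prefixes of the sequence therefore form a nested family. Each member also has the fewest inversions possible, so our algorithms retain the unweighted optimality of FBS.

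## 4 Method

FMS sorts items by attribute inside score bands whose width doubles in each phase. The difficulty is that a band boundary may separate many cheap pairs.

The *grid* $(B,\sigma)$ has cells $[\sigma+\ell B,\sigma+(\ell+1)B)$ for $\ell\in\mathbb Z$. A majority pair $(i,j)$ is *joined* if $x_i$ and $x_j$ share a cell, and *cut* otherwise. With $z_+=\max\{z,0\}$, define
$$\Psi(B,\sigma)=\sum_{e\text{ joined}}\min\{4w_e,\ 2B-w_e\}\;-\sum_{e\text{ cut}}(2B-4w_e)_+ .$$
The second sum charges for cheap pairs that may have to be replaced by swaps costing up to $2B$. The first is the credit available to pay that charge.

```
Algorithm 1: Fair Merge Sort (FMS)
1  r ← r_s;  compute K from ψ
2  B ← min_i (x_{i+1} − x_i);  σ ← x_1
3  while fewer than K swaps have been made:
4      if Ψ(2B, σ+B) > Ψ(2B, σ):  σ ← σ + B
5      B ← 2B
6      insertion-sort each cell of (B, σ) by increasing attribute,
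           halting once K swaps have been made in total
7  return r
```

Lines 4–5 delete every other boundary, choosing the half that leaves the larger potential. The grids are nested, so the items of a cell occupy consecutive positions, and line 6 makes only eligible swaps. The threshold enters only through the stopping rule.

**Equally spaced scores.** In this case a fixed schedule does well.

```
Algorithm 2: Odd–even sort (OES)
1  r ← r_s;  compute K from ψ
2  for rounds t = 1, 2, ... and positions p ≡ t (mod 2), 1 ≤ p < n:
3      if K swaps have been made: return r
4      swap positions p and p+1 if this swap is eligible
```

## 5 Approximation Bounds for Arbitrary Scores

The analysis has two parts: the potential never becomes negative, and a nonnegative potential pays for every stopping time in the next phase.

**Lemma 1 (Averaging).** For every grid, $\Psi(2B,\sigma)+\Psi(2B,\sigma+B)\ge2\Psi(B,\sigma)$.

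**Theorem 1 (Guarantee of FMS).** On every instance and for every $1\le K\le K_{\max}$, the ranking $r_K$ reached by FMS after $K$ swaps satisfies
$$d(r_K)\le5\,\mathrm{LP}_K\le5\,d_K^*.$$

The factor cannot be brought close to one, even with unlimited computation.

**Theorem 2 (Lower bound for nested families).** For every $\rho<(1+\sqrt5)/2$, there is an instance on which every nested family has ratio greater than $\rho$.

Appendix A contains the proofs.

## 6 Exact Ratio of Odd–Even Sort for Equally Spaced Scores

A swap in round $t$ costs at most $2t-1$, so it suffices to show that OES makes its swaps early. We compare it with a run of OES that sorts towards an optimal ranking. For this reason, the next three lemmas concern arbitrary distinct keys $a$, with no assumption on $|M|$ and no stopping rule.

**Lemma 2 (Round of a swap).** Suppose OES swaps items $i<j$ in round $t$. Let $b$ count the earlier swaps that moved $i$ up, and let $f$ count those that moved $j$ down. Let $\nu$ count the items $u$ with $i<u<j$ and $a(u)\notin[a(j),a(i)]$. Then
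$$2t-1\le(j-i)+2+\nu+2(b+f).$$

**Lemma 3 (Sum of rounds).** If $t_{ij}$ is the round in which OES swaps $(i,j)\in M$, then
$$\sum_{(i,j)\in M}(2t_{ij}-1)\le3\sum_{(i,j)\in M}(j-i).$$

**Lemma 4 (Comparison).** Let $r$ be the ranking after $T$ rounds of OES. Let $q$ be obtained from $r_s$ by making, in each round $t\le T$, an arbitrary subset of the swaps at positions $p\equiv t\pmod 2$. Then $N(r)\le N(q)$.

**Theorem 3 (Ratio of OES).** For equally spaced scores, OES has ratio at most $3$ on every instance. No smaller constant is valid.

Appendix B contains the proofs.

## 7 Comparison with Fair Bubble Sort

Weighted FBS makes the cheapest eligible swap, breaking ties towards the smallest position [1, Algorithm 2].

**Theorem 4 (Ratio of FBS).** Over instances with at most $n$ items, the worst-case ratio of FBS is

- (a) $\Theta(\sqrt n)$ for equally spaced scores;
- (b) $2^{\Theta(n)}$ for arbitrary scores.

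Both lower bounds hold at $\psi=1$, and the one in (b) holds with $a=s$. On an equally spaced instance with $n=256$ and $\psi=254/255$, FBS pays $21590$ while the optimum is at most $10354$.

In the instances for (a), a large supply of cheap pairs lies across the middle of the list. Items from distances $1,2,4,\dots$ reach the middle from both sides. Each arrives just in time to make the middle swap more expensive than bringing in the next one. FBS therefore misses the cheap pairs. Appendix C contains the proof.

## 8 Runtime and Scalability

**Proposition 1.** Let $\Lambda=(x_n-x_1)/\min_i(x_{i+1}-x_i)$. With unit-cost arithmetic and rounding, FMS runs in $O(n\log n\log\Lambda+K)$ time and OES runs in $O(n\log n+K)$ time. Both use $O(n)$ space.

Appendix D contains the proof. Weighted FBS takes $O((n+K)\log n)$ time [1].

## 9 Conclusions

Under CPP, a fairness requirement can be tightened step by step, with no correction ever revoked, at a constant-factor loss in weighted Kemeny distance. Some loss is unavoidable. The order of the swaps matters greatly: merging score bands gives a constant, while taking the cheapest swap can be exponentially bad.

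**Limitations.** (i) We locate the best constant for nested families only within $[(1+\sqrt5)/2,\,5]$. (ii) We do not know whether some other swap rule achieves ratio $2$ for equally spaced scores. (iii) Our results are worst-case and include no experiments, so they do not conflict with the good empirical performance of FBS in [1].

# Technical Appendix

## A Proofs of Section 5

### A.1 Proof of Lemma 1

We prove the inequality for the term of each majority pair $(i,j)$. Write $w=w_{ij}$, and count the boundaries of the grid $(B,\sigma)$ in $(x_i,x_j]$.

*No boundary.* The pair is joined in all three grids, and $\min\{4w,4B-w\}\ge\min\{4w,2B-w\}$.

*At least two boundaries.* The pair is cut in all three grids and $w>B$, so all three terms are zero.

*One boundary.* Here $w<2B$, and the pair is joined in exactly one of the two coarser grids. We need
$$\min\{4w,4B-w\}-(4B-4w)_+\ \ge\ -2(2B-4w)_+ .$$
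If $w\le B/2$, both sides equal $8w-4B$. Otherwise the right side is zero. The left side is then nonnegative, because $4w$ and $4B-w$ are both positive and at least $4B-4w$. ∎

### A.2 Proof of Theorem 1

In the initial grid every pair is cut and has weight at least $B$, so $\Psi=0$. By Lemma 1, every grid chosen by FMS has $\Psi\ge0$.

If such a grid cuts a majority pair $e$, then $2B-4w_e\le4\sum_{e'\text{ joined}}w_{e'}$, and so
$$B\le2\sum_{e'\in M}w_{e'}\le n^2(x_n-x_1).\tag{1}$$
Since $B$ doubles in each phase, FMS reaches $K$ swaps.

Suppose the $K$-th swap occurs in the phase that coarsens $(B,\sigma)$. Let $D$ be the set of majority pairs joined in $(B,\sigma)$. All of them are already inverted. Every other inverted pair lies in a cell of width $2B$. Thus
$$d(r_K)\le2BK-\sum_{e\in D}(2B-w_e).$$
On the other hand,
$$5\,\mathrm{LP}_K=2BK-\sum_{k\le K}(2B-5w_{(k)})\ \ge\ 2BK-\sum_{e\in M}(2B-5w_e)_+ .$$
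Subtract, and use $(2B-w)-(2B-5w)_+=\min\{4w,2B-w\}$:
$$5\,\mathrm{LP}_K-d(r_K)\ \ge\ \sum_{e\in D}\min\{4w_e,2B-w_e\}-\sum_{e\in M\setminus D}(2B-5w_e)_+\ \ge\ \Psi(B,\sigma)\ \ge\ 0 .$$
Observation 1(i) completes the proof. ∎

### A.3 Proof of Theorem 2

Let $\gamma=(1+\sqrt5)/2$, so $\gamma+1=\gamma^2$. We first allow tied scores, keeping the labelling fixed. Take, in this order:

- a set $I$ of $q^2$ items at $x=-\gamma$;
- one item $z$ at $x=0$;
- a set $V$ of $q$ items at $x=1$.

Attributes increase along $I$ and along $V$. Those in $I$ exceed $a(z)$, and those in $V$ are below it.

Append $n_0=q^2+q+1$ further items at $x=1+\ell\gamma^2$, for $1\le \ell\le n_0$, with decreasing attributes below all the others. Only pairs inside $I$ or inside $V$ are not in $M$. Hence $\Delta_0\ge\binom{2n_0}2-2\binom{n_0}2=n_0^2$, and $K_{\max}\ge q^2$.

A majority pair has weight $1$ if it joins $z$ to $V$, weight $\gamma$ if it joins $z$ to $I$, and weight at least $\gamma^2$ otherwise. Moving $z$ past $V$ shows $d_q^*\le q$. Moving it past $I$ shows $d_{q^2}^*\le\gamma q^2$.

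Suppose a nested family has ratio at most $\rho<\gamma$. Let $r_q$ invert $m$ pairs between $z$ and $V$. By Observation 1(i), $m+\gamma(q-m)\le\rho q$, so
$$m\ge q(\gamma-\rho)/(\gamma-1).$$
These $m$ pairs remain inverted in $r_{q^2}$. If $r_{q^2}$ inverts $p$ pairs between $I$ and $z$, then by transitivity it inverts at least $pm$ pairs between $I$ and $V$.

If $p\ge q^2/m$, those pairs cost at least $\gamma^2q^2$. Otherwise at least $q^2-q^2/m-q$ of the inverted majority pairs have weight at least $\gamma^2$. In both cases
$$d(r_{q^2})/d_{q^2}^*\ \ge\ \gamma\,(1-1/m-1/q).$$
This exceeds $\rho$ for large $q$, a contradiction.

Fix such a $q$. There are finitely many nested families, and their ratios vary continuously with the scores because every $d_K^*$ is positive. All ratios therefore stay above $\rho$ when we separate the tied scores slightly, in label order. ∎

## B Proofs of Section 6

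**Heights.** Pad the array with keys $-\infty$ at positions $p\le0$ and $+\infty$ at positions $p>n$. These entries never move. Fix a cutoff, and call a key *large* if it exceeds the cutoff and *small* otherwise. Let $L_t(p)$ be the number of large keys at positions at most $p$ after round $t$, and put
$$h_t(p)=2L_t(p)-p.$$
Thus $h_t$ steps up by one at a large key and down by one at a small key.

Ordering positions $p,p+1$ can change only the height at $p$. That height drops by $2$ if a large key is swapped with a small one, and is otherwise unchanged. Checking the four combinations of large and small gives
$$h_t(p)=\max\{h_{t-1}(p-1),h_{t-1}(p+1)\}-1\qquad(p\equiv t \bmod 2).\tag{2}$$
By induction,
$$h_t(p)=\max\{h_0(y):y\text{ even},\ |y-p|\le t\}-t\qquad(p\equiv t\bmod 2).\tag{3}$$
For $t\ge2$ and $p\equiv t$, we have $h_{t-1}(p)=h_{t-2}(p)$. Comparing (3) at $t$ and $t-2$ yields the following criterion.

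> $(*)$ Round $t$ swaps a large and a small key at position $p$ if and only if the maximum of $h_0$ on $Y=\{p-t,p-t+2,\dots,p+t\}$ is attained at an interior point, meaning a point other than $p\pm t$.

### B.1 Proof of Lemma 2

The case $t=1$ is trivial. Let $t\ge2$, let the swap occur at position $p$, and put $\alpha=p-t$ and $\beta=p+t$.

We use four initial height functions $h^{>i}$, $h^{\ge i}$, $h^{>j}$ and $h^{\ge j}$. In them, "large" means $>a(i)$, $\ge a(i)$, $>a(j)$ and $\ge a(j)$, respectively. By $(*)$, the functions $h^{\ge i}$ and $h^{>j}$ have interior maximizers $y_1$ and $y_2$ on $Y$. The functions $h^{>i}$ and $h^{\ge j}$ have none.

*Step 1: we may assume $y_1\le y_2$.* The difference $h^{>j}-h^{\ge i}$ is nondecreasing. If $y_2<y_1$, then
$$h^{>j}(y_1)-h^{>j}(y_2)\ge h^{\ge i}(y_1)-h^{\ge i}(y_2)\ge0,$$
so we can replace $y_2$ by $y_1$.

*Step 2: locating $i$ and $j$.* Let $z$ maximize $h^{>i}$ on $Y$. Then $z$ is an endpoint and $h^{>i}(z)>h^{>i}(y_1)$, while $h^{\ge i}(z)\le h^{\ge i}(y_1)$. Since
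$$h^{\ge i}(y)=h^{>i}(y)+2\cdot\mathbf 1[y\ge i],$$
this forces $z<i\le y_1$, and so $z=\alpha$.

The same argument with $h^{>j}(y)=h^{\ge j}(y)-2\cdot\mathbf 1[y\ge j]$ shows that $\beta$ maximizes $h^{\ge j}$ and that $y_2<j\le\beta$. Altogether,
$$\alpha<i\le y_1\le y_2<j\le\beta .$$

*Step 3: identifying $b$ and $f$.* Apply (3) to $h^{>i}$. It gives $h_t(p)=h_0(\alpha)-t$, which says $L_t(p)=L_0(\alpha)$.

After round $t$, item $i$ is at position $p+1$. So the number of larger keys above it has fallen from $L_0(i-1)$ to $L_0(\alpha)$. This number falls by one when $i$ moves up and is otherwise unchanged. Hence
$$b=\#\{u:\alpha<u<i,\ a(u)>a(i)\}.$$
Likewise, (3) for $h^{\ge j}$ gives $h_t(p)=h_0(\beta)-t$. This says that the number of small keys beyond position $p$ after round $t$ equals the initial number beyond $\beta$. Since $j$ is then at position $p$,
$$f=\#\{u:j<u\le\beta,\ a(u)<a(j)\}.$$

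*Step 4: counting.* Let $\nu_1$ count the items in $(i,y_1]$ with key above $a(i)$. Let $\nu_2$ count the items in $(y_2,j)$ with key below $a(j)$.

Since $h^{\ge i}(y_1)\ge h^{\ge i}(\alpha)$, at least half of the initial keys in $(\alpha,y_1]$ are at least $a(i)$. Thus
$$y_1-\alpha\le2(b+1+\nu_1).$$
Since $h^{>j}(y_2)\ge h^{>j}(\beta)$, at least half of the initial keys in $(y_2,\beta]$ are at most $a(j)$. Thus
$$\beta-y_2\le2(f+1+\nu_2).$$
We also have $\nu_1+\nu_2\le\nu$ and $\nu_1+(y_2-y_1)+\nu_2\le j-i-1$. Therefore
$$2t=\beta-\alpha\le2(b+f)+4+\nu+(j-i-1).\qquad∎$$

### B.2 Proof of Lemma 3

Write $b_{ij},f_{ij},\nu_{ij}$ for the quantities in Lemma 2. The sum $\sum_M(b_{ij}+f_{ij})$ counts pairs of swaps that move one item in opposite directions, each pair once, at its later swap.

Such pairs correspond bijectively to triples $i<u<j$ with $a(i)>a(u)>a(j)$, where $u$ is the shared item. Counting these triples by their outer pair gives
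$$\sum_M(b_{ij}+f_{ij})=\sum_M(j-i-1-\nu_{ij}).$$
Summing Lemma 2 now yields $\sum_M(2t_{ij}-1)\le\sum_M\bigl(3(j-i)-\nu_{ij}\bigr)$. ∎

### B.3 Proof of Lemma 4

Fix a cutoff, and let $\tilde h_t$ be the heights of the arbitrary process. Round $t$ leaves heights at positions $p\not\equiv t$ unchanged, and neighbouring heights differ by one. So for $p\equiv t$,
$$\tilde h_t(p)\ge\max\{\tilde h_{t-1}(p-1),\tilde h_{t-1}(p+1)\}-1.$$
By (2) and induction, $h_T\le\tilde h_T$.

Thus, for every cutoff, every prefix of $r$ has at most as many large keys as the same prefix of $q$. This is the criterion for the key sequence of $r$ to lie below that of $q$ in the Bruhat order [14, Theorem 2.1.5]. The number of inversions of the key sequence, which is $N$, is monotone in that order. ∎

### B.4 Proof of Theorem 3

*Upper bound.* Fix $K$ and an optimal $K$-feasible ranking $r^*$. Run OES with keys $r^*(i)$. This auxiliary run takes $r_s$ to $r^*$ and swaps each $e\in\mathrm{Inv}(r^*)$ once, in some round $t_e^*$. Lemma 3 gives
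$$\sum_e(2t_e^*-1)\le3d_K^*.$$

Let $q_T$ be the auxiliary ranking after $T$ rounds, and let $m(T)=\#\{e:t_e^*>T\}$. Each swap changes $N$ by one, so
$$N(q_T)\le N(r^*)+m(T)\le|M|-K+m(T).$$
By Lemma 4, the unstopped run with keys $a$ makes at least $K-m(T)$ swaps in its first $T$ rounds. Let $t_1,\dots,t_K$ be the rounds of its first $K$ swaps. Then $\#\{k:t_k>T\}\le m(T)$ for all $T\ge0$.

Add these inequalities, with coefficient $1$ for $T=0$ and $2$ for $T\ge1$:
$$\sum_{k\le K}(2t_k-1)\le\sum_e(2t_e^*-1)\le3d_K^*.$$
An item moves at most one position per round, so the $k$-th swap costs at most $2t_k-1$.

*Tightness.* Take $a=s$, so every pair is in $M$. Fix $c\ge2$, let $n$ be a large multiple of $c$, and put $K=n(c-1)/2$. Reversing consecutive blocks of $c$ items inverts exactly $K$ pairs, so $d_K^*\le n(c^2-1)/6$.

A round has at most $n/2$ swaps, so OES completes $c-1$ rounds. By induction on $t$, round $t$ swaps items $p-t+1$ and $p+t$ at every position $p\equiv t$ with $t\le p\le n-t$. The cost is therefore at least
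$$(n/2-c)\sum_{t<c}(2t-1)=(n/2-c)(c-1)^2.$$
As $n\to\infty$, the resulting lower bound on the ratio tends to $3(c-1)/(c+1)$. Let $c\to\infty$. ∎

## C Proofs of Section 7

### C.1 Lower bounds of Theorem 4

**Construction.** Let $H=2^\tau$, and choose a set of *depths* $Z$ with
$$\{1,2,4,\dots,H\}\subseteq Z\subseteq\{1,\dots,H\}.$$
For each $y\in Z$, create an *upper* item at $x=\frac12-y$ and a *lower* item at $x=y-\frac12$. Adding a constant makes all scores positive. Weights are $|y-y'|$ within a side and $y+y'-1$ across the sides. Call an item a *runner* if its depth is a power of two.

Assign increasing attribute values in this order:

1. lower runners, by decreasing depth;
2. other lower items, by increasing depth;
3. other upper items, by decreasing depth;
4. upper runners, by increasing depth.

Every cross pair is then in $M$, so $M$ contains more than half of all pairs. A same-side pair is in $M$ exactly when its deeper item is a runner.

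**Lemma 5.** Run without stopping, FBS inverts all same-side majority pairs before it inverts any cross pair.

*Proof.* Until a cross pair is swapped, each side keeps its original positions. Let $y$ and $y'$ be the depths of the upper and lower items adjacent to the middle. An eligible same-side swap moves a runner towards the middle past a shallower item. So $y$ and $y'$ are powers of two and never decrease. Put $\mu=\min\{y,y'\}$.

We show by induction that, while same-side majority pairs remain, each swap is same-side and costs at most $2\mu-1$.

Suppose $\mu<H$. Consider the upper side if $y=\mu$, and the lower side otherwise. Its runner of depth $2\mu$ is not adjacent to the middle, so it has a same-side neighbour $u$ towards the middle. If $u$ were deeper, it would be a runner of depth at least $4\mu$. The two would then have been swapped earlier at cost at least $2\mu$, contrary to the induction hypothesis. So $u$ is shallower, and swapping the two is eligible and costs at most $2\mu-1$.

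The cross swap costs $y+y'-1\ge2\mu-1$. Equality requires $y=y'$, in which case the swap just found is on the upper side and has a smaller position. Thus FBS makes a same-side swap of cost at most $2\mu-1$.

Suppose $\mu=H$. Observation 1(iii) supplies an eligible same-side swap. It costs less than $H$, while the cross swap costs $2H-1$. ∎

**Equally spaced scores.** Take $Z=\{1,\dots,H\}$, so $n=2H$. The same-side majority pairs number
$$E=2\sum_{\ell=0}^{\tau}(2^\ell-1)<4H,$$
and their total weight is
$$C=\sum_{\ell=0}^{\tau}2^\ell(2^\ell-1)\ge H(H-1).$$
Since $|M|=H^2+E$, we have $\Delta_0=H+2E$ and $E\le K_{\max}<5H$. By Lemma 5, FBS pays at least $C$ whenever $E\le K\le K_{\max}$.

Now take $K$ cross pairs of least weight. This set is closed under decreasing either depth. It is therefore the inversion set of an interleaving that preserves the order within each side, and this ranking is $K$-feasible by Observation 1(ii).

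For each $c\le H$ there are exactly $c$ cross pairs of weight $c$. So the chosen pairs have weight $O(\sqrt H)$, and $d_K^*=O(H^{3/2})$. The ratio is $\Omega(\sqrt n)$.

For $H=128$ we get $E=494$, $C=21590$ and $\Delta_0=1116$. The threshold $\psi=254/255$ gives $\Delta^*=128$ and $K=494$. FBS pays exactly $C$, whereas
$$d_K^*\le\sum_{c=1}^{30}c^2+29\cdot31=10354.$$

**Arbitrary scores.** Take $Z=\{1,2,4,\dots,2^{m-1}\}$ with $m\ge2$, so $n=2m$. Every pair is in $M$, and we may take $a=s$.

At $\psi=1$ we have $K=\lfloor m(2m-1)/2\rfloor\ge m(m-1)$. By Lemma 5, FBS inverts every same-side pair, so it pays at least $2^{m-1}-1$.

Let $c=\lceil3m/4\rceil$. The middle $2c$ items span $c(2c-1)\ge K$ pairs, each of weight below $2^c$. Making $K$ eligible swaps among them gives $d_K^*\le m^22^c$. The ratio is $2^{\Omega(n)}$. ∎

### C.2 Upper bound of Theorem 4(a)

Let $g=w_{(k)}$. We claim that the $k$-th swap of FBS costs at most $172g^2$. It also costs at most $n$, hence at most $\sqrt{172n}\,g$. Summing over $k\le K$ then bounds the total cost by $14\sqrt n\,\mathrm{LP}_K$.

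Let $r$ be the ranking before the $k$-th swap, and suppose every eligible swap costs more than $172g^2$. Call a pair *short* if its weight is at most $g$, and *long* otherwise. Let $X$ be the number of long inverted pairs, and let $P$ be the number of short majority pairs not yet inverted. There are at least $k$ short majority pairs and only $k-1$ inversions, so $P>X$. We show that $P\le X$.

Put $\delta(u)=|r(u)-u|$, and let $\lambda(u)$ count the long inverted pairs containing $u$. Item $u$ is in at least $\delta(u)$ inverted pairs and at most $2g$ short pairs. Thus
$$\lambda(u)\ge\delta(u)-2g,\qquad\sum_u\lambda(u)=2X.$$
At most $X/(4g)$ items therefore have $\delta(u)\ge10g$. These items account for at most $X/2$ of the pairs counted by $P$.

For each remaining pair $(i,j)$, Observation 1(iii) gives an eligible position $p$ with $r(i)\le p<r(j)$. Since $\delta(i),\delta(j)<10g$ and $j-i\le g$, we have $p-11g<i<p+10g$. So each eligible position accounts for at most $21g^2$ such pairs.

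If $u<v$ are the items at an eligible position, then $v-u\le1+\delta(u)+\delta(v)$. Hence
$$\lambda(u)+\lambda(v)\ge172g^2-4g\ge168g^2.$$
Each item belongs to at most two eligible positions, so there are at most $4X/(168g^2)$ of them. They account for at most $X/2$ pairs. Thus $P\le X$, a contradiction. ∎

### C.3 Upper bound of Theorem 4(b)

Fix $K$ and let $g=w_{(K)}\le d_K^*$. Let $T_k$ be the maximum of $g$ and the costs of the first $k$ swaps.

Before swap $k\le K$, some majority pair $(i,j)$ of weight at most $g$ is not inverted. Observation 1(iii) gives an eligible adjacent pair $(u,v)$ with $r(i)\le r(u)<r(v)\le r(j)$. If $x_u<x_i$, then $(u,i)$ has already been swapped. So in all cases $x_i-x_u\le T_{k-1}$, and likewise $x_v-x_j\le T_{k-1}$. Therefore
$$T_k\le g+2T_{k-1}\le3T_{k-1}.$$

Suppose $T_K>6^ng$. For each $\ell=0,\dots,n-1$, the first swap costing more than $2\cdot6^\ell g$ costs at most $6^{\ell+1}g$. This gives $n$ pairs, each more than twice as heavy as the one before.

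Any $n$ distinct pairs on $n$ items contain a cycle. The heaviest pair of this cycle outweighs all its other pairs together, contradicting the triangle inequality. Hence FBS pays at most $K6^ng\le n^26^nd_K^*$. ∎

## D Proof of Section 8

Sorting the items and computing $K$ take $O(n\log n)$ time.

*FMS.* By (1) and $\Lambda\ge n-1$, there are $O(1+\log\Lambda)$ phases. Insertion sort takes $O(n)$ time per phase, plus constant time per swap.

To evaluate $\Psi$, fix $j$. The term of $(i,j)$ is a piecewise affine function of $x_i$ with $O(1)$ pieces. Each piece is an interval of indices, found by binary search. On each interval we need the number of items with $a(i)>a(j)$ and the sum of their values $x_i$. One sweep over the indices, with partial sums kept in a balanced tree ordered by attribute, answers all $O(n)$ queries in $O(n\log n)$ time and $O(n)$ space.

*OES.* The first two rounds take $O(n)$ time. For $t\ge3$, position $p$ can be eligible in round $t$ only if round $t-1$ made a swap at $p-1$ or $p+1$. Keeping the list of the previous round's swaps therefore gives constant time per swap and $O(n)$ space. ∎
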